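\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M_+}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\veps}{\varepsilon}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\hmu}{\widehat\mu_{\vec z}}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
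\newcommand{\tz}{\tilde z}
\DeclareMathOperator{\bary}{bar}

\title[Adversarial learning and MOT for arbitrary costs]{Adversarial learning as multimarginal optimal transport: arbitrary costs, general losses and the optimal number of marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Adversarial learning, Multiclass classification, Robust regression, Multimarginal optimal transport, Helly number, Choquet capacity}

\begin{document}

\begin{abstract}
Garc\'ia Trillos, Jacobs and Kim showed that adversarial classification with $K$ classes and the $0$-$1$ loss is equivalent to an optimal transport problem with $K$ marginals, provided that the adversary's cost preserves labels, is lower semi-continuous and satisfies a compactness condition. We remove all three conditions, and we allow general losses and label spaces. For every Borel cost on a Polish space and every convex loss with compact sublevel sets we prove that: 1) the adversarial game has a value, 2) a Borel optimal predictor and an optimal dual potential exist, and 3) the value is given by a multimarginal transport problem. The least number of marginals that works is exactly the Helly number of the loss; for scalar regression it is two. We also characterize when the original formula, with equal weights and a ghost state, is exact. For the $0$-$1$ loss and $K$ marginals, the least possible mass of the ghost is $\lfloor (K-1)/2\rfloor/K$.
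\end{abstract}

\maketitle

\section{Introduction}

This paper is about supervised learning against an adversary, when the prediction rule is only required to be measurable. A data point is a pair $z=(x,y)$ made of a feature and a label, and the problem of interest is
\begin{equation}\label{eq:game}
R^*_\mu:=\inf_{f\in\F}\ \sup_{\tmu}\ \big\{R(f,\tmu)-C(\mu,\tmu)\big\}.
\end{equation}
Here $\mu$ is the law of the clean data, and $\F$ is the set of all Borel maps from features to predictions. The adversary replaces $\mu$ by $\tmu$, pays a transport cost $C(\mu,\tmu)$, and collects the expected loss $R(f,\tmu)$. The number $R^*_\mu$ bounds from below the robust risk of every model that one might train.

For $K$ classes and the $0$-$1$ loss, the main theorem of Garc\'ia Trillos, Jacobs and Kim \cite[Theorem 2.8]{GJK23} says that the infimum and the supremum in \eqref{eq:game} commute, and that the value solves a \emph{multimarginal optimal transport} (MOT) problem. Written in terms of risks, their formula is the case $N=K$, $\theta=\frac12$ of
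\begin{equation}\label{eq:balanced}
(1-\theta)R^*_\mu=\sup_{\pi\in\Pi_{N,\theta}(\mu)}\int R^*_{\hmu}\,d\pi(z_1,\dots,z_N).
\end{equation}
The $N$ marginals of $\pi$ all equal $(1-\theta)\mu+\theta\delta_*$, where $*$ is an artificial \emph{ghost} state, and $\hmu$ gives mass $1/N$ to each $z_j\ne *$. They also construct an optimal classifier, on the condition that the dual problem has a solution and that a certain transform of it is measurable. Their work extends results for two classes \cite{BCM19,PJ21,GM22}. It has since been used for computation \cite{GJKW24,Pen25} (see also the independent work \cite{DDB23}) and for statistical inference \cite{KK26}.

The cost in \cite{GJK23} must preserve labels, be lower semi-continuous, and satisfy a compactness condition that forces bounded sets of features to be precompact. The two strongest extensions that we know keep hypotheses of this kind. In \cite{GJK24} a saddle point with a Borel classifier is shown to exist for the $0$-$1$ loss. In \cite{GG25} dual and barycentric formulas are obtained for convex losses and finitely many classes, for the same costs and their truncations; the optimal classifier there is again conditional on dual attainment and on measurability. For perturbations in metric balls there are further existence theorems \cite{AFM21,BGM23,Sie25} and, with two classes, further minimax theorems \cite{PJ21,FN24}.

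We show that the theory needs no topological hypothesis on the cost, and we determine what it does need. Our results, \textbf{Theorems} \ref{thm:main} and \ref{thm:equal}, can be summarized as follows.
\begin{enumerate}
\item For all Polish spaces of features and labels, all Borel costs, and all convex losses with compact sublevel sets, problem \eqref{eq:game} has no duality gap and has a Borel solution. It is equivalent to an MOT problem with weights, whose dual is attained. This covers infinite dimensional features, attacks on labels, regression, and unbounded losses such as the cross-entropy. The form of convexity that we use is also necessary.
\item The least number of marginals for which this equivalence always holds is the Helly number of the sublevel sets of the loss. It is at most $d+1$ for a convex loss on $\R^d$, however many labels there are.
\item For finitely many classes we find the exact worst-case error in \eqref{eq:balanced}. For the $0$-$1$ loss, \eqref{eq:balanced} holds for all costs and data if and only if $N\theta\ge\max_{s\le K}(N\bmod s)$. For the cross-entropy no pair $(N,\theta)$ works, so the weights cannot be avoided.
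\end{enumerate}
Only the existence of an optimal \emph{attack} needs an extra hypothesis. We prove it under a condition that is weaker than that of \cite{GJK23} and holds, for instance, for closed balls in a separable Hilbert space.

The arguments of \cite{GJK23,GJK24} approximate the cost from below by Lipschitz costs. Without compactness the value can jump along such approximations (section \ref{sec:toy}), so we proceed differently. We view an attack as a way of splitting $\mu$ into small weighted groups of points, each of which is sent to a single feature. Such groups appear in \cite{GJK23,GG25}, and optimizing over splittings is the concavification problem of Bayesian persuasion \cite{KG11,DK19}. We prove a duality theorem for splittings by Kellerer's method \cite{Kel84}, which rests on Choquet's capacitability theorem, and we combine it with a Koml\'os argument as in \cite{BNT17}. See \cite{KP24} for another use of Kellerer's method and \cite{ADS15} for an analogous duality between plans and $p$-moduli, $p>1$. A Helly argument, of a type familiar in semi-infinite programming \cite{Lev69}, then gives an acceptable prediction at each feature. Finally, Novikov's separation theorem lets us choose these predictions in a Borel way at \emph{every} feature. Null sets cannot be discarded in this step, because the adversary can move mass onto them.

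\subsection{Outline of paper}
Section \ref{sec:prelim} fixes the setting and states the main results. Section \ref{sec:split} studies the splitting problem and its dual. The main results are proved in section \ref{sec:proof}. Section \ref{sec:examples} recovers the theorem of \cite{GJK23}, treats regression and other adversarial models, and gives an example with no optimal attack. Section \ref{sec:conclusions} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

The spaces $\X$ of features, $\Y$ of labels and $\A$ of predictions are nonempty Polish spaces, and $\Z:=\X\times\Y$. We write $\PP(\cdot)$ and $\MM(\cdot)$ for the Borel probability measures and the finite positive Borel measures, with the weak topology. We set $\nu(g):=\int g\,d\nu$, $[K]:=\{1,\dots,K\}$ and $0\cdot\infty:=0$. The probability simplex in $\R^N$ is $\Delta_N$, and $\mathbf 1:=(1,\dots,1)$.

A \emph{cost} is any Borel function $c:\Z\times\Z\to[0,\infty]$ with $c(z,z)=0$ for all $z$. Its first argument is the clean point. It \emph{preserves labels} if $c((x,y),(\tx,\ty))=\infty$ whenever $y\neq\ty$. It is \emph{induced} by $c_\X:\X\times\X\to[0,\infty]$ if, in addition, $c((x,y),(\tx,y))=c_\X(x,\tx)$. A \emph{loss} is a Borel function $\ell:\A\times\Y\to[0,\infty]$. Let $\F$ be the set of Borel maps $f:\X\to\A$, let $\Gamma(\mu,\tmu)$ be the set of couplings of $\mu$ and $\tmu$, and put
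\[
R(f,\tmu):=\int\ell(f(\tx),\ty)\,d\tmu(\tx,\ty),\qquad
C(\mu,\tmu):=\inf_{\pi\in\Gamma(\mu,\tmu)}\int c\,d\pi .
\]
An \emph{attack} on $\mu$ is a measure $\tmu$ with $C(\mu,\tmu)<\infty$. The suprema in \eqref{eq:game} and in
\[
\underline R_\mu:=\sup_{\tmu}\ \inf_{f\in\F}\ \big\{R(f,\tmu)-C(\mu,\tmu)\big\}
\]
run over attacks. Clearly $0\le\underline R_\mu\le R^*_\mu\le\infty$. Both values are defined for all $\mu\in\MM(\Z)$ and are $1$-homogeneous in $\mu$, so we state our results for probability measures.

For $y\in\Y$ and $t\in[0,\infty)$ let $S(y,t):=\{a\in\A:\ell(a,y)\le t\}$.

\begin{assumption}\label{ass:loss}
The loss has the following two properties.
\begin{enumerate}
\item[(L1)] Every set $S(y,t)$ is compact.
\item[(L2)] For all distinct labels $y_1,\dots,y_n$, the set
\[
V:=\Big\{t\in[0,\infty)^n:\ \bigcap_{j=1}^nS(y_j,t_j)\neq\emptyset\Big\}
\]
is convex.
\end{enumerate}
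\end{assumption}

Condition (L2) is a version of Fan's notion of convexity without linear structure \cite{Fan53}. The set $V$ is stable under increasing coordinates. Under (L1) it is also closed, since by compactness $t\in V$ as soon as $t+\eta\mathbf 1\in V$ for all $\eta>0$.

The \emph{Helly number} of $\ell$ is the least $h\in\{1,2,\dots,\infty\}$ such that every finite family of sets $S(y,t)$ with empty intersection contains a subfamily of at most $h$ sets with empty intersection.

\begin{example}\label{ex:loss}
(a) Let $\A\subseteq\R^d$ be closed and convex, and let $\ell$ be convex in $a$ and satisfy (L1). Then (L2) holds, and $h\le d+1$ by Helly's theorem. If $\A$ is compact, (L1) just says that $\ell$ is lower semi-continuous in $a$.

(b) If $\Y=[K]$ then $h\le K$, because sets with the same label are nested. For $K\geq2$ and $\A=\Delta_K$, both the $0$-$1$ loss $1-a_i$ and the cross-entropy $-\log a_i$ have $h=K$, as the sets $\{a_i\ge1/(K-1)\}$ show.

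(c) Let $\ell_0$ be any loss on $\A_0\times\Y$ satisfying (L1). If the learner may randomize, the loss becomes $\ell(a,y)=\int\ell_0(\cdot,y)\,da$ on $\A=\PP(\A_0)$. It satisfies (L2) by linearity, and (L1) by Markov's inequality and Prokhorov's theorem.
\end{example}

The Bayes risk of a measure $p\in\MM(\Y)$ is
\[
H(p):=\inf_{a\in\A}\int\ell(a,y)\,dp(y).
\]
It is concave and $1$-homogeneous. On $\Delta_K$ it equals $1-\max_ip_i$ for the $0$-$1$ loss, and Shannon's entropy for the cross-entropy.

\subsection{The MOT problem}

\subsubsection{Weighted groups}
For $N\in\N$ let $\Sigma_N:=\Z^N\times\Delta_N$. An element $\sigma=(z_1,\dots,z_N,w)$ is a group of clean points with weights, and we set $\nu_\sigma:=\sum_jw_j\delta_{z_j}$. Let $\Omega_N:=\Sigma_N\times\X\times\Y^N$. An element $\omega=(\sigma,\tx,\ty_1,\dots,\ty_N)$ describes the move that sends each $z_j$ to $(\tx,\ty_j)$, after which the learner cannot tell the members of the group apart. We set
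\[
\nu_\omega:=\nu_\sigma,\qquad p_\omega:=\sum_jw_j\delta_{\ty_j},\qquad b(\omega):=\sum_jw_j\,c\big(z_j,(\tx,\ty_j)\big).
\]
The profit of a move and the best profit from a group are
\[
r(\omega):=\big(H(p_\omega)-b(\omega)\big)_+,\qquad
\rho(\sigma):=\sup_{\tx,\ty_1,\dots,\ty_N}r(\sigma,\tx,\ty_1,\dots,\ty_N),
\]
where $r(\omega):=0$ if $b(\omega)=\infty$. We also allow $N=\infty$, with $\Sigma_\infty$ and $\Omega_\infty$ the disjoint unions of the $\Sigma_N$ and of the $\Omega_N$. The function $\rho$ is universally measurable (\textbf{Lemma} \ref{lem:meas}).

For a measure $\gamma$ on $\Sigma_N$ put $\bary\gamma:=\int\nu_\sigma\,d\gamma(\sigma)$, and similarly for measures on $\Omega_N$. Our MOT problem is
\begin{equation}\label{eq:MOT}
M_N(\mu):=\sup\Big\{\int\rho\,d\gamma:\ \gamma\in\PP(\Sigma_N),\ \bary\gamma=\mu\Big\}.
\end{equation}
For finite $N$ we may symmetrize $\gamma$, so it is equivalent to ask that the $z_j$-marginal of $w_j\gamma$ be $\mu/N$ for each $j$. Weighted marginal constraints of this type appear in \cite[section 3.2]{GJK23}. The dual problem is
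\begin{equation}\label{eq:dual}
D_N(\mu):=\inf_{g\in\GG_N}\mu(g),
\end{equation}
where $\GG_N$ is the set of Borel functions $g:\Z\to[0,\infty]$ such that $\nu_\sigma(g)\ge\rho(\sigma)$ for every $\sigma\in\Sigma_N$.

The next assumption is used only to produce optimal attacks.

\begin{assumption}\label{ass:attack}
The space $\Y$ is compact, and $H$ is bounded and upper semi-continuous on $\PP(\Y)$. Moreover, given finitely many convergent sequences $(z_j^m,\ty_j^m)\to(z_j,\ty_j)$ in $\Z\times\Y$ and an arbitrary sequence $(\tx^m)$ in $\X$, there is $\tx\in\X$ with
\begin{equation}\label{eq:W}
c\big(z_j,(\tx,\ty_j)\big)\le\limsup_{m\to\infty}c\big(z_j^m,(\tx^m,\ty_j^m)\big)\quad\text{for all }j.
\end{equation}
\end{assumption}

\begin{example}\label{ex:attack}
When $\Y=[K]$, the condition on $H$ holds for all real valued losses and for the cross-entropy. For an induced cost it suffices to check \eqref{eq:W} for $c_\X$: if $\ty_j$ is not the label of $z_j$, the right hand side is infinite.

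(a) In \cite{GJK23}, $c_\X$ is lower semi-continuous, and a sequence $(\tx^m)$ that is reached at bounded cost from a bounded sequence of clean features is precompact. If some right hand side in \eqref{eq:W} is finite, take for $\tx$ a limit point of $(\tx^m)$. Otherwise any $\tx$ works. The same $\tx$ serves for the truncations of $c_\X$ considered in \cite{GG25}.

(b) Let $\X$ be a separable reflexive Banach space and $c_\X(x,\tx)=\varphi(\|x-\tx\|)$, where $\varphi:[0,\infty)\to[0,\infty]$ is nondecreasing, lower semi-continuous and zero at $0$. If $(\tx^m)$ has a bounded subsequence, take a weak limit point of it. Otherwise every right hand side is $\sup\varphi$, and any $\tx$ works.
\end{example}

Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that $\ell$ satisfies \textbf{Assumption} \ref{ass:loss} and has Helly number $h$, and let $h\le N\le\infty$. Then the following hold for every cost $c$ and every $\mu\in\PP(\Z)$.
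\begin{enumerate}
\item[(i)] $R^*_\mu=\underline R_\mu=M_N(\mu)=D_N(\mu)$.
\item[(ii)] Problem \eqref{eq:dual} has a solution. For each solution $g^*$ there is a Borel map $f^*:\X\to\A$ with
\[
\ell(f^*(\tx),\ty)\le g^*(z)+c\big(z,(\tx,\ty)\big)\quad\text{for all }z,(\tx,\ty)\in\Z,
\]
and every such $f^*$ solves \eqref{eq:game}.
\item[(iii)] If $N<\infty$ and \textbf{Assumption} \ref{ass:attack} holds, then \eqref{eq:MOT} has a solution, and there is an attack $\tmu^*$ such that $(f^*,\tmu^*)$ is a saddle point of \eqref{eq:game}.
\end{enumerate}
The conditions $N\ge h$ and \textup{(L2)} are necessary, on every feature space:
\begin{enumerate}
\item[(iv)] If \textbf{Assumption} \ref{ass:loss} holds but $N<h$, there is a finitely supported $\mu$ with $M_N(\mu)<R^*_\mu$ for every cost that preserves labels.
\item[(v)] If a loss satisfies \textup{(L1)} but not \textup{(L2)}, there are $c$ and $\mu$ with $\underline R_\mu<R^*_\mu$.
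\end{enumerate}
\end{theorem}

\subsubsection{Equal weights and the ghost}
Now let $\Y=[K]$ with $K\ge2$, and identify measures on $\Y$ with vectors. Fix $N\in\N$ and $\theta\in[0,1)$. Add an isolated point $*$ to $\Z$. Let $\Pi_{N,\theta}(\mu)$ be the set of probability measures on $(\Z\cup\{*\})^N$ whose marginals all equal $\mu_\theta:=(1-\theta)\mu+\theta\delta_*$, and put
\[
\hmu:=\frac1N\sum_{j:\,z_j\ne*}\delta_{z_j}.
\]
The dual of the MOT problem in \eqref{eq:balanced} is
\begin{equation}\label{eq:baldual}
\inf\Big\{\sum_{j=1}^N\mu_\theta(\phi_j):\ \sum_{j=1}^N\phi_j(z_j)\ge R^*_{\hmu}\ \text{ for all }\vec z\Big\},
\end{equation}
where the $\phi_j$ are Borel, $\mu_\theta$-integrable and take values in $(-\infty,\infty]$.

The error in \eqref{eq:balanced} is governed by a finite dimensional rounding problem. A \emph{rounding} of $p\in\Delta_K$ is a random vector $k\in\{0,1,\dots\}^K$ with $|k|:=\sum_ik_i\le N$ and $\mathbb Ek=N(1-\theta)p$. Roundings exist, by multinomial sampling. Define
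\begin{equation}\label{eq:err}
e(N,\theta):=\sup_{p\in\Delta_K}\ \min_{k\text{ rounding of }p}\Big\{(1-\theta)H(p)-\frac1N\mathbb EH(k)\Big\}.
\end{equation}
By Jensen's inequality $e(N,\theta)\ge0$.

\begin{theorem}\label{thm:equal}
Let $\Y=[K]$. Suppose that \textbf{Assumption} \ref{ass:loss} holds and that some prediction has finite loss for all labels.
\begin{enumerate}
\item[(i)] For every cost $c$ and every $\mu\in\PP(\Z)$,
\[
0\le(1-\theta)R^*_\mu-\sup_{\pi\in\Pi_{N,\theta}(\mu)}\int R^*_{\hmu}\,d\pi\le e(N,\theta).
\]
For each cost that preserves labels, the supremum over $\mu$ of the middle term equals $e(N,\theta)$.
\item[(ii)] For the $0$-$1$ loss, $e(N,\theta)=0$ if and only if
\begin{equation}\label{eq:mod}
N\theta\ge\max_{1\le s\le K}\,(N\bmod s).
\end{equation}
If $H$ is strictly concave on $\Delta_K$, then $e(N,\theta)>0$ for all $N$ and $\theta$. For the cross-entropy, $0<e(N,0)\le(K-1)/N$.
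\item[(iii)] If $e(N,\theta)=0$, then \eqref{eq:baldual} has a solution and its value is $(1-\theta)R^*_\mu$. For every solution $\phi$, the function
\begin{equation}\label{eq:phig}
g:=\sum_{j=1}^N\phi_j+\frac{\theta}{1-\theta}\sum_{j=1}^N\phi_j(*)
\end{equation}
is optimal for $D_K(\mu)$, and hence yields a Borel optimal classifier. If \textbf{Assumption} \ref{ass:attack} also holds, the supremum in \eqref{eq:balanced} is attained and every maximizer yields an optimal attack.
\end{enumerate}
\end{theorem}

\subsection{Tools from measure theory}
We use the following classical results, in which all spaces are Polish. A set is \emph{analytic} if it is a continuous image of a Borel set, and \emph{coanalytic} if its complement is analytic. Analytic sets are stable under countable unions and are universally measurable \cite[14.4, 21.10]{Kec95}.
\begin{enumerate}
\item[(T1)] (Arsenin--Kunugui, \cite[18.18]{Kec95}.) If $B\subseteq T\times T'$ is Borel and all its sections $B_t$ are compact, then the projection of $B$ to $T$ is Borel, and there is a Borel selection $t\mapsto s(t)\in B_t$ on it.
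\item[(T2)] (Jankov--von Neumann, \cite[18.1]{Kec95}.) Every Borel set $B\subseteq T\times T'$ has a universally measurable selection on its projection to $T$.
\item[(T3)] (Novikov, \cite[28.5]{Kec95}.) A Borel set that is covered by coanalytic sets $W_1,W_2,\dots$ is a disjoint union of Borel sets $B_n\subseteq W_n$.
\item[(T4)] (Choquet, \cite[30.1, 30.13]{Kec95}.) Let $\kappa$ be a monotone $[0,\infty]$-valued function on all subsets of $T$ that is continuous along increasing sequences. Suppose that $\kappa(E)=\inf\{\kappa(U):U\supseteq E\text{ open}\}<\infty$ for all compact $E$. Then $\kappa(B)=\sup\{\kappa(E):E\subseteq B\text{ compact}\}$ for all Borel $B$.
\item[(T5)] (Koml\'os, \cite{Kom67}.) A bounded sequence in $L^1(\mu)$ has a subsequence whose Ces\`aro means converge $\mu$-almost everywhere.
\end{enumerate}

\section{The splitting problem}\label{sec:split}

We first prove an abstract duality theorem, in which the profit is only assumed to be Borel. We then apply it to \eqref{eq:MOT}.

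\subsection{Duality for finitely supported splittings}

\begin{proposition}\label{prop:duality}
Let $\Omega$ be a Polish space and let $\omega\mapsto\nu_\omega$ be a continuous map from $\Omega$ to $\PP(\Z)$ such that each $\nu_\omega$ has finite support. Let $r:\Omega\to[0,\infty]$ be Borel and $\mu\in\PP(\Z)$. Then
\begin{multline*}
\inf\big\{\mu(g):\ g:\Z\to[0,\infty]\text{ Borel},\ \nu_\omega(g)\ge r(\omega)\text{ for all }\omega\big\}\\
=\sup\Big\{\int r\,dQ:\ Q\in\MM(\Omega),\ \int\nu_\omega\,dQ(\omega)\le\mu\Big\},
\end{multline*}
and the infimum is attained.
\end{proposition}

\begin{proof}
Integrating the constraint on $g$ against $Q$ gives the inequality $\ge$. For an arbitrary set $E\subseteq\Omega\times[0,\infty)$, let $\GG(E)$ be the set of Borel $g:\Z\to[0,\infty]$ with $\nu_\omega(g)\ge t$ for all $(\omega,t)\in E$. Put
\[
\kappa(E):=\inf_{g\in\GG(E)}\mu(g).
\]
The function $\kappa$ is monotone. The infimum in the statement is $\kappa(E_r)$, where $E_r:=\{(\omega,t):t\le r(\omega)\}$ is a Borel set.

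\textbf{Step 1: increasing sequences.} Let $E_n\uparrow E$ and $s:=\sup_n\kappa(E_n)$. We claim that some $g\in\GG(E)$ has $\mu(g)\le s$. If $s=\infty$, take $g\equiv\infty$. Otherwise choose $g_n\in\GG(E_n)$ with $\mu(g_n)\le s+1/n$. By (T5) we may pass to a subsequence whose Ces\`aro means $\bar g_m$ converge $\mu$-a.e. Define $g:=\limsup_m\bar g_m$ at every point of $\Z$. Fatou's lemma gives $\mu(g)\le s$.

If $(\omega,t)\in E$, then $\nu_\omega(g_n)\ge t$ for all large $n$. As the $g_n$ are nonnegative, $\liminf_m\nu_\omega(\bar g_m)\ge t$. Since $\nu_\omega$ has finite support,
\[
\nu_\omega(g)\ge\limsup_m\nu_\omega(\bar g_m)\ge t.
\]
This proves the claim. Hence $\kappa(E_n)\uparrow\kappa(E)$. Taking a constant sequence shows that the infimum defining $\kappa(E)$ is always attained.

\textbf{Step 2: outer regularity.} Let $E$ be compact. Large constants belong to $\GG(E)$, so $\kappa(E)<\infty$. Let $g$ attain $\kappa(E)$ and let $\veps>0$. Write $g=\sum_{n\ge1}a_n1_{B_n}$ with $a_n\in(0,\infty)$ and $B_n$ Borel. Choose open sets $U_n\supseteq B_n$ with $a_n\mu(U_n\setminus B_n)\le2^{-n}\veps$. Then $g':=\veps+\sum_na_n1_{U_n}$ is lower semi-continuous, and so is $\omega\mapsto\nu_\omega(g')$. The set $U:=\{(\omega,t):\nu_\omega(g')>t\}$ is therefore open. It contains $E$, and $\kappa(U)\le\mu(g')\le\kappa(E)+2\veps$.

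\textbf{Step 3: duality on compact sets.} Let $E\subseteq E_r$ be compact and nonempty. For $u\in C(E)$ define
\[
\Psi(u):=\inf\big\{\mu(g):\ 0\le g\in C_b(\Z),\ \nu_\omega(g)\ge u(\omega,t)\text{ on }E\big\}.
\]
This functional is finite and sublinear. Let $\tau(\omega,t):=t$. By the Hahn--Banach theorem there is a linear functional $L\le\Psi$ on $C(E)$ with $L(\tau)=\Psi(\tau)$, and $\Psi(\tau)\ge\kappa(E)$. If $u\le0$ then $L(u)\le\Psi(u)=0$. So $L$ is positive and is given by a finite positive measure on $E$. Let $Q$ be the projection of this measure to $\Omega$.

For $0\le g\in C_b(\Z)$ the function $u(\omega,t)=\nu_\omega(g)$ is continuous, so
\[
\int\nu_\omega(g)\,dQ=L(u)\le\Psi(u)\le\mu(g).
\]
Thus $\int\nu_\omega\,dQ\le\mu$. Since $E\subseteq E_r$, we also have $\int r\,dQ\ge L(\tau)\ge\kappa(E)$.

By Steps 1 and 2 we may apply (T4), so $\kappa(E_r)$ is the supremum of $\kappa(E)$ over compact $E\subseteq E_r$. Step 3 now gives the inequality $\le$.
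\end{proof}

\subsection{Application to the MOT problem}
In this subsection we assume only (L1).

\begin{lemma}\label{lem:meas}
The functions $\omega\mapsto H(p_\omega)$ and $r$ are Borel on $\Omega_N$, and $\rho$ is universally measurable on $\Sigma_N$.
\end{lemma}

\begin{proof}
For $s<\infty$ consider the Borel set $\{(\omega,a):\sum_jw_j\ell(a,\ty_j)\le s\}$. Its section over $\omega$ is closed, because each $\ell(\cdot,y)$ is lower semi-continuous. The section lies in $S(\ty_j,s/w_j)$ whenever $w_j>0$, so it is compact. By (T1) the projection to $\Omega_N$ is Borel. The union of these projections over rational $s<t$ is $\{\omega:H(p_\omega)<t\}$. Hence $H(p_\omega)$ and $r$ are Borel. Finally, $\{\rho>t\}$ is the projection of $\{r>t\}$, so it is analytic.
\end{proof}

\begin{proposition}\label{prop:MD}
For every $N\le\infty$, problem \eqref{eq:dual} has a solution, and
\begin{equation}\label{eq:lifted}
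D_N(\mu)=M_N(\mu)=\sup\Big\{\int r\,dQ:\ Q\in\PP(\Omega_N),\ \bary Q=\mu\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
A Borel function $g\ge0$ lies in $\GG_N$ exactly when $\nu_\omega(g)\ge r(\omega)$ on $\Omega_N$. By \textbf{Proposition} \ref{prop:duality}, $D_N(\mu)$ is attained and equals the supremum of $\int r\,dQ$ over $Q\in\MM(\Omega_N)$ with $\bary Q\le\mu$. Add to such a $Q$ the image of $\mu-\bary Q$ under a continuous map $z\mapsto\omega(z)$ with $\nu_{\omega(z)}=\delta_z$. This gives a probability measure with barycenter $\mu$, and $\int r\,dQ$ does not decrease. So the first and last terms of \eqref{eq:lifted} agree.

Projecting $Q$ to $\Sigma_N$ shows that the last term is at most $M_N(\mu)$. Finally, if $\bary\gamma=\mu$ and $g\in\GG_N$, then $\int\rho\,d\gamma\le\int\nu_\sigma(g)\,d\gamma=\mu(g)$. Hence $M_N(\mu)\le D_N(\mu)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:equal}}\label{sec:proof}

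\textbf{Assumption} \ref{ass:loss} is in force in this section, except in the proof of part (v).

\subsection{Theorem \ref{thm:main}: lower bound}
We begin by turning a splitting into an attack.

\begin{lemma}\label{lem:attack}
Let $Q\in\MM(\Omega_N)$ satisfy $\bary Q\le\mu$ and $\int b\,dQ<\infty$. Then
\[
\tmu_Q:=\int\delta_{\tx}\otimes p_\omega\,dQ(\omega)+(\mu-\bary Q)
\]
satisfies $C(\mu,\tmu_Q)\le\int b\,dQ$, and $R(f,\tmu_Q)\ge\int H(p_\omega)\,dQ$ for all $f\in\F$.
\end{lemma}

\begin{proof}
The measure
\[
\int\sum_jw_j\,\delta_{(z_j,(\tx,\ty_j))}\,dQ(\omega)+(\mathrm{id},\mathrm{id})_\#(\mu-\bary Q)
\]
belongs to $\Gamma(\mu,\tmu_Q)$ and has cost $\int b\,dQ$. Since $\ell\ge0$,
\[
R(f,\tmu_Q)\ge\int\sum_jw_j\,\ell(f(\tx),\ty_j)\,dQ\ge\int H(p_\omega)\,dQ.\qedhere
\]
\end{proof}

Let $\bary Q=\mu$, and let $Q_m$ be the restriction of $Q$ to $\{r>0,\ b\le m\}$. The lemma gives
\begin{equation}\label{eq:Qm}
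\inf_{f\in\F}R(f,\tmu_{Q_m})-C(\mu,\tmu_{Q_m})\ge\int r\,dQ_m .
\end{equation}
Since $b<\infty$ on $\{r>0\}$, the right hand side increases to $\int r\,dQ$ as $m\to\infty$. Together with \eqref{eq:lifted} this proves
\begin{equation}\label{eq:lower}
D_N(\mu)=M_N(\mu)\le\underline R_\mu\le R^*_\mu .
\end{equation}

\subsection{Theorem \ref{thm:main}: upper bound}
We now turn a dual potential into a predictor.

\begin{lemma}\label{lem:sep}
If $\bigcap_{j=1}^nS(y_j,t_j)=\emptyset$, there is $w\in\Delta_n$ with
\[
H\Big(\sum_jw_j\delta_{y_j}\Big)>\sum_jw_jt_j .
\]
\end{lemma}

\begin{proof}
For each label keep one index with the smallest $t_j$, and give weight zero to the others. We may thus assume that the labels are distinct. Let $V$ be as in (L2), so that $t\notin V$. If all entries of $w$ are positive, then $H(\sum_jw_j\delta_{y_j})=\inf_{v\in V}w\cdot v$. This settles the case $V=\emptyset$.

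Otherwise $V$ is nonempty, closed and convex, so some $w'\neq0$ satisfies $\inf_Vw'\cdot v>w'\cdot t$. Since $V$ is stable under increasing coordinates, $w'\ge0$, and we normalize it to lie in $\Delta_n$. Put $w:=(1-\eta)w'+\frac\eta n\mathbf 1$. As $V\subseteq[0,\infty)^n$, for small $\eta>0$ we have
\[
\inf_Vw\cdot v\ge(1-\eta)\inf_Vw'\cdot v>w\cdot t.\qedhere
\]
\end{proof}

Given a Borel function $g:\Z\to[0,\infty]$, put $\tau(\tx,z,\ty):=g(z)+c(z,(\tx,\ty))$. The set of acceptable predictions at $\tx$ is the closed set
\[
S_{\tx}:=\bigcap\big\{S\big(\ty,\tau(\tx,z,\ty)\big):\ z\in\Z,\ \ty\in\Y,\ \tau(\tx,z,\ty)<\infty\big\},
\]
where the intersection of the empty family is $\A$.

\begin{proposition}\label{prop:select}
Let $N\ge h$. The following are equivalent:
\begin{enumerate}
\item[(a)] $g\in\GG_N$;
\item[(b)] $S_{\tx}\ne\emptyset$ for every $\tx\in\X$;
\item[(c)] there is $f\in\F$ with $\ell(f(\tx),\ty)\le g(z)+c(z,(\tx,\ty))$ for all $z,\tx,\ty$.
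\end{enumerate}
\end{proposition}

\begin{proof}
If (c) holds, then $H(p_\omega)\le\sum_jw_j\ell(f(\tx),\ty_j)\le\nu_\omega(g)+b(\omega)$ for all $\omega$. This gives (a).

Suppose that (a) holds and that $S_{\tx}=\emptyset$. By compactness and the definition of $h$, there are finitely many pairs $(z_j,\ty_j)$, at most $N$ in number, such that $t_j:=\tau(\tx,z_j,\ty_j)<\infty$ and $\bigcap_jS(\ty_j,t_j)=\emptyset$. Take $w$ from \textbf{Lemma} \ref{lem:sep}. After padding with zero weights, these data define $\omega\in\Omega_N$ with
\[
H(p_\omega)>\sum_jw_jt_j=\nu_\omega(g)+b(\omega).
\]
Thus $r(\omega)>\nu_\omega(g)$, which contradicts (a). So (a) implies (b).

It remains to deduce (c) from (b), that is, to find a Borel selection of $\tx\mapsto S_{\tx}$. A priori the graph of this map is only coanalytic, so neither (T1) nor (T2) applies. We follow the Kuratowski--Ryll-Nardzewski scheme \cite[12.13]{Kec95} and use (T3) at each stage.

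\textbf{Step 1.} We claim that for every nonempty closed $F\subseteq\A$ the set $W(F):=\{\tx:S_{\tx}\cap F\ne\emptyset\}$ is coanalytic. For $n\ge1$, the set
\[
T_n:=\Big\{(y_j,t_j)_{j\le n}\in(\Y\times[0,\infty))^n:\ F\cap\bigcap_{j\le n}S(y_j,t_j)=\emptyset\Big\}
\]
is the complement of the projection of a Borel set with compact sections. By (T1) it is Borel. By compactness, $\tx\notin W(F)$ if and only if there are $n\ge1$ and $(z_j,\ty_j)_{j\le n}$ such that all $\tau(\tx,z_j,\ty_j)$ are finite and $(\ty_j,\tau(\tx,z_j,\ty_j))_{j\le n}\in T_n$. Hence $\X\setminus W(F)$ is a countable union of projections of Borel sets. This proves the claim.

\textbf{Step 2.} Fix a complete compatible metric on $\A$. Choose nonempty closed sets $F_s$, indexed by finite sequences $s$ of integers, such that
\[
F_\emptyset=\A,\qquad F_s=\bigcup_{i}F_{si},\qquad \operatorname{diam}F_s\le2^{-|s|}\ \text{ for }|s|\ge1.
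\]
We define Borel sets $B_s\subseteq W(F_s)$ recursively. By (b) we may take $B_\emptyset:=\X$. Since $W(F_s)=\bigcup_iW(F_{si})$, Step 1 and (T3) give a partition of $B_s$ into Borel sets $B_{si}\subseteq W(F_{si})$.

For each $n$, the sets $B_s$ with $|s|=n$ partition $\X$. Pick $a_s\in F_s$ and let $f_n:=a_s$ on $B_s$. The maps $f_n$ are Borel and uniformly Cauchy, so they converge to some $f\in\F$. The distance from $f_n(\tx)$ to the closed set $S_{\tx}$ is at most $2^{-n}$. Therefore $f(\tx)\in S_{\tx}$ for every $\tx$, which is (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i) and (ii)]
Let $g\in\GG_N$ and let $f$ be as in (c). Integrating (c) against couplings gives $R(f,\widetilde\nu)\le\nu(g)+C(\nu,\widetilde\nu)$ for every $\nu\in\MM(\Z)$ and every attack $\widetilde\nu$ on $\nu$. Hence
\begin{equation}\label{eq:upper}
R^*_\nu\le\sup_{\widetilde\nu}\big\{R(f,\widetilde\nu)-C(\nu,\widetilde\nu)\big\}\le\nu(g).
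\end{equation}
Take $\nu=\mu$ and let $g$ be a solution of \eqref{eq:dual}, which exists by \textbf{Proposition} \ref{prop:MD}. Then \eqref{eq:lower} and \eqref{eq:upper} form a closed chain of inequalities, so all of them are equalities.
\end{proof}

\subsection{Theorem \ref{thm:main}: optimal attacks}

\begin{proposition}\label{prop:attained}
Under \textbf{Assumption} \ref{ass:attack}, the supremum in \eqref{eq:lifted} is attained for every finite $N$.
\end{proposition}

\begin{proof}
Let $\Lambda\subseteq\PP(\Z\times\Y)$ consist of the measures supported on at most $N$ points. Write $\lambda_\Z$ and $\lambda_\Y$ for the two marginals of $\lambda\in\Lambda$. Suppose that $\lambda^m=\sum_jw_j^m\delta_{(z_j^m,\ty_j^m)}\in\Lambda$ converges weakly to $\lambda$. Along a subsequence $w^m\to w$ and, by tightness, $(z_j^m,\ty_j^m)\to(z_j,\ty_j)$ for each $j$ with $w_j>0$. Then $\lambda=\sum_{j:w_j>0}w_j\delta_{(z_j,\ty_j)}$. In particular $\Lambda$ is closed.

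Define
\[
\beta(\lambda):=\inf_{\tx\in\X}\int c\big(z,(\tx,\ty)\big)\,d\lambda(z,\ty).
\]
Suppose that $\lambda^m\to\lambda$ in $\Lambda$ and $s:=\liminf_m\beta(\lambda^m)<\infty$. Pass to a subsequence and choose $\tx^m$ so that $\int c(z,(\tx^m,\ty))\,d\lambda^m\to s$. We may also assume that the convergences of the first paragraph hold, and that each $c(z_j^m,(\tx^m,\ty_j^m))$ converges in $[0,\infty]$. Applying \eqref{eq:W} to the indices with $w_j>0$ gives $\tx$ with $\int c(z,(\tx,\ty))\,d\lambda\le s$. So $\beta$ is lower semi-continuous, and constant sequences show that the infimum defining it is attained. The function
\[
G(\lambda):=\big(H(\lambda_\Y)-\beta(\lambda)\big)_+
\]
is therefore bounded and upper semi-continuous on $\Lambda$.

The set of $P\in\PP(\Lambda)$ with $\int\lambda_\Z\,dP=\mu$ is closed. It is also tight. Indeed, given $\veps>0$, choose compact sets $Z_n\subseteq\Z$ with $\mu(\Z\setminus Z_n)\le4^{-n}\veps$. Since $\Y$ is compact, the set
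\[
\{\lambda\in\Lambda:\ \lambda_\Z(\Z\setminus Z_n)\le2^{-n}\text{ for all }n\ge1\}
\]
is compact, and by Markov's inequality it has $P$-measure at least $1-\veps$. Hence $\int G\,dP$ has a maximizer $P^*$ among these $P$.

For $\omega\in\Omega_N$ put $\lambda_\omega:=\sum_jw_j\delta_{(z_j,\ty_j)}$. Since $r(\omega)\le G(\lambda_\omega)$, the supremum in \eqref{eq:lifted} is at most $\int G\,dP^*$. The Borel set $\{(\lambda,\omega):\lambda_\omega=\lambda,\ r(\omega)=G(\lambda)\}$ projects onto $\Lambda$, because $\beta$ is attained. Let $Q^*$ be the image of $P^*$ under a selection given by (T2). Then $\bary Q^*=\mu$ and $\int r\,dQ^*=\int G\,dP^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
Let $Q^*$ be any maximizer in \eqref{eq:lifted}. Its projection to $\Sigma_N$ solves \eqref{eq:MOT}. Let $m$ be an upper bound for $H$ on $\PP(\Y)$, so that $b\le m$ on $\{r>0\}$, and set $\tmu^*:=\tmu_{Q^*_m}$. By part (ii) and \eqref{eq:Qm},
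\[
R(f^*,\tmu)-C(\mu,\tmu)\le R^*_\mu=\int r\,dQ^*_m\le R(f,\tmu^*)-C(\mu,\tmu^*)
\]
for every attack $\tmu$ and every $f\in\F$. So $(f^*,\tmu^*)$ is a saddle point.
\end{proof}

\subsection{Theorem \ref{thm:main}: sharpness}
Fix any $x_0\in\X$. If $c$ preserves labels, then
\begin{equation}\label{eq:onepoint}
R^*_{\delta_{x_0}\otimes p}=H(p)\quad\text{for all }p\in\MM(\Y).
\end{equation}
Constant predictors give $\le$, and the attack that does nothing gives $\ge$.

\begin{proof}[Proof of Theorem \ref{thm:main} (iv)]
Since $N<h$, there are sets $S(y_i,t_i)$, $i\le n$, with empty intersection, any $N$ or fewer of which intersect. Keeping the smallest set for each label, we may assume that the $y_i$ are distinct. \textbf{Lemma} \ref{lem:sep} gives a probability measure $p$ on $\{y_1,\dots,y_n\}$ with $H(p)>\sum_ip(\{y_i\})t_i$. Let $\mu:=\delta_{x_0}\otimes p$. Define $g(x_0,y_i):=t_i$, and $g:=\infty$ elsewhere.

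Let $\omega\in\Omega_N$ have $\nu_\omega(g)<\infty$ and $b(\omega)<\infty$. Then $\nu_\omega$ is carried by at most $N$ of the points $(x_0,y_i)$, and $p_\omega$ is its label marginal. A common point of the corresponding sets $S(y_i,t_i)$ shows that $H(p_\omega)\le\nu_\omega(g)$. Hence $g\in\GG_N$, and
\[
M_N(\mu)\le\mu(g)<H(p)=R^*_\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (v)]
Choose distinct labels $y_1,\dots,y_n$ and a point $t\notin V$ in the convex hull of $V$. Order the labels so that $t_1=\min_jt_j$. Put $z_j:=(x_0,y_j)$ and $\mu:=\delta_{z_1}$. Let $c(z_1,z_j):=t_j-t_1$, and let $c$ be infinite at all other points off the diagonal. The attacks are the measures $\tmu=\sum_jw_j\delta_{z_j}$ with $w\in\Delta_n$, and
\[
R(f,\tmu)-C(\mu,\tmu)=t_1+\sum_jw_j\big(\ell(f(x_0),y_j)-t_j\big).
\]
For each $w$ there is $v\in V$ with $w\cdot v\le w\cdot t$, so $\underline R_\mu\le t_1$. Since $V$ is closed, $t+\eta\mathbf 1\notin V$ for some $\eta>0$. Thus every $a\in\A$ has $\ell(a,y_j)>t_j+\eta$ for some $j$, and $R^*_\mu\ge t_1+\eta$.
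\end{proof}

\subsection{Returning to the formula with equal weights}
We now prove \textbf{Theorem} \ref{thm:equal}. Here $h\le K$, so \textbf{Theorem} \ref{thm:main} applies to groups of $K$ points. Using a constant predictor, we see that $H$ and $R^*$ are bounded on probability measures. By \eqref{eq:lifted}, the set $\{\nu\in\PP(\Z):R^*_\nu>t\}$ is the image of the Borel set $\{Q\in\PP(\Omega_K):\int r\,dQ>t\}$ under the continuous map $\bary$. It is thus analytic, and by homogeneity $\vec z\mapsto R^*_{\hmu}$ is universally measurable. Let $g^*$ be optimal for $D_K(\mu)$. By \eqref{eq:upper},
\begin{equation}\label{eq:local}
R^*_{\hmu}\le\hmu(g^*)\quad\text{for all }\vec z.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:equal} (i)]
For $\pi\in\Pi_{N,\theta}(\mu)$, the right hand side of \eqref{eq:local} has integral $(1-\theta)\mu(g^*)=(1-\theta)R^*_\mu$. This is the first inequality.

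For the second, note that the minimum in \eqref{eq:err} is a finite linear program in the law of $k$, and that its value is a Borel function of $p$. By (T1) we may choose an optimal law as a Borel function of $p$.

Given $\omega\in\Omega_K$, put $p:=p_\omega$ and draw $k$ from this law. Independently, for each $i$ with $p_i>0$, draw a point $\zeta_i$ with law
\[
\frac1{p_i}\sum_{j:\,\ty_j=i}w_j\delta_{z_j}.
\]
If $p_i=0$ then $k_i=0$ almost surely, and we ignore the index $i$. List $k_i$ copies of each $\zeta_i$ and $N-|k|$ ghosts in uniformly random order. Let $\pi_\omega$ be the law of this $N$-tuple. It has finite support and is a Borel function of $\omega$. Since $\mathbb Ek=N(1-\theta)p$, we have $\pi_\omega\in\Pi_{N,\theta}(\nu_\omega)$.

Suppose that $b(\omega)<\infty$. Then sending the copies of $\zeta_i$ to $(\tx,i)$ is almost surely an attack on the empirical measure $\frac1N\sum_ik_i\delta_{\zeta_i}$ of the tuple. So the value $R^*$ of this measure is at least
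\[
\frac1N\Big(H(k)-\sum_ik_i\,c\big(\zeta_i,(\tx,i)\big)\Big).
\]
By independence, the expectation of this quantity is at least $(1-\theta)(H(p)-b(\omega))-e(N,\theta)$. Since also $R^*\ge0$, we obtain
\begin{equation}\label{eq:kernel}
\int R^*_{\hmu}\,d\pi_\omega(\vec z)\ge(1-\theta)\,r(\omega)-e(N,\theta)\quad\text{for all }\omega\in\Omega_K.
\end{equation}
If $\bary Q=\mu$, then $\pi_Q:=\int\pi_\omega\,dQ(\omega)$ belongs to $\Pi_{N,\theta}(\mu)$. Integrating \eqref{eq:kernel} against $Q$ and using \eqref{eq:lifted} gives the second inequality.

Finally, let $c$ preserve labels and let $\mu=\delta_{x_0}\otimes p$. Under any $\pi\in\Pi_{N,\theta}(\mu)$, the vector $k$ of label counts of $\vec z$ is a rounding of $p$. By \eqref{eq:onepoint}, $R^*_\mu=H(p)$ and $R^*_{\hmu}=H(k)/N$. So the middle term is at least the minimum in \eqref{eq:err}, and we take the supremum over $p$.
\end{proof}

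\begin{proof}[Proof of Theorem \ref{thm:equal} (ii)]
For the $0$-$1$ loss, $H(k)=|k|-\max_ik_i$. Thus $e(N,\theta)=0$ if and only if every $p$ has a rounding with
\begin{equation}\label{eq:max}
\mathbb E\max_ik_i=\max_i\mathbb Ek_i .
\end{equation}
Let $u_s$ be the uniform distribution on $[s]$, and put $N_s:=s\lfloor N/s\rfloor$. Condition \eqref{eq:mod} says that $N(1-\theta)\le N_s$ for all $s\le K$.

If a rounding of $u_s$ satisfies \eqref{eq:max}, then almost surely $k_1=\dots=k_s$ and the other entries vanish. So $|k|$ is a multiple of $s$, and $N(1-\theta)=\mathbb E|k|\le N_s$. Hence \eqref{eq:mod} is necessary.

Conversely, assume \eqref{eq:mod}. Order the labels so that $p_1\ge\dots\ge p_K$, and put $p_{K+1}:=0$. As in \cite[Lemma 3.4]{GJK23}, write $p=\sum_s\alpha_su_s$ with $\alpha_s:=s(p_s-p_{s+1})$. The $\alpha_s$ are nonnegative and sum to one. For each $s\le K$ let $k=N_su_s$ with probability $\alpha_sN(1-\theta)/N_s\le\alpha_s$, and let $k=0$ with the remaining probability. This is a rounding of $p$. Its first entry is always maximal, so \eqref{eq:max} holds.

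Next let $H$ be strictly concave on $\Delta_K$, and let $p$ have an irrational entry. Given a rounding $k$ of $p$, let $\mathbb E'$ denote expectation under the probability with density $|k|/(N(1-\theta))$. Then
\[
\mathbb E'\frac{k}{|k|}=p,\qquad \frac1N\mathbb EH(k)=(1-\theta)\,\mathbb E'H\Big(\frac k{|k|}\Big).
\]
Since $k/|k|$ never equals $p$, Jensen's inequality is strict. The minimum in \eqref{eq:err} is attained, so $e(N,\theta)>0$.

For the cross-entropy and $\theta=0$, let $k$ be multinomial with parameters $N$ and $p$, and put $\hat p:=k/N$. Summing over the $i$ with $p_i>0$ and using $\log x\le x-1$, we get
\[
H(p)-\mathbb EH(\hat p)=\mathbb E\sum_i\hat p_i\log\frac{\hat p_i}{p_i}\le\sum_i\frac{\operatorname{Var}\hat p_i}{p_i}\le\frac{K-1}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal} (iii)]
By part (i) and weak duality, the value of \eqref{eq:baldual} is at least $(1-\theta)R^*_\mu$. By \eqref{eq:local}, the choice $\phi_j=g^*/N$ on $\Z$ and $\phi_j(*)=0$ is feasible, and it achieves this value.

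Let $\phi$ be any solution and define $g$ by \eqref{eq:phig}, so that $\mu(g)=R^*_\mu$. Integrating the constraint on $\phi$ against $\pi_\omega$ and using \eqref{eq:kernel} gives $\nu_\omega(g)\ge r(\omega)$ for all $\omega\in\Omega_K$. Taking $\nu_\omega=\delta_z$ shows that $g\ge0$. Hence $g\in\GG_K$, and $g$ is optimal.

Now suppose that \textbf{Assumption} \ref{ass:attack} holds. If $Q^*\in\PP(\Omega_K)$ is given by \textbf{Proposition} \ref{prop:attained}, then $\pi_{Q^*}$ is a maximizer in \eqref{eq:balanced}, by \eqref{eq:kernel}. Conversely, let $\pi^*$ be any maximizer. Then equality holds in \eqref{eq:local} for $\pi^*$-a.e.\ $\vec z$. By \textbf{Proposition} \ref{prop:attained} and (T2), for these $\vec z$ we can measurably choose $Q_{\vec z}\in\MM(\Omega_K)$ with $\bary Q_{\vec z}=\hmu$ and $\int r\,dQ_{\vec z}=\hmu(g^*)$. The measure $(1-\theta)^{-1}\int Q_{\vec z}\,d\pi^*$ is a maximizer in \eqref{eq:lifted}. It yields an optimal attack as in the proof of \textbf{Theorem} \ref{thm:main} (iii).
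\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Recovery of the $0$-$1$ case}
Take the $0$-$1$ loss and $N=K$. For $s\le K$ we have
\[
K\bmod s\le\min\{s-1,K-s\}\le\frac{K-1}2,
\]
and $s=\lfloor K/2\rfloor+1$ gives the remainder $\lfloor(K-1)/2\rfloor$. So \eqref{eq:balanced} holds for all costs and data exactly when
\[
\theta\ge\frac1K\Big\lfloor\frac{K-1}2\Big\rfloor .
\]
In particular it holds for $\theta=\frac12$. The classification power of \cite{GJK23} is $B^*_\nu=\nu(\Z)-\underline R_\nu$, so we obtain their identity
\[
\tfrac12B^*_\mu=\inf_{\pi\in\Pi_{K,1/2}(\mu)}\int B^*_{\hmu}\,d\pi,
\]
now for every Borel cost. The other assertions of their theorem follow from \textbf{Theorem} \ref{thm:main}, \textbf{Theorem} \ref{thm:equal} (iii) and \textbf{Example} \ref{ex:attack} (a). For $\theta=\frac12$, formula \eqref{eq:phig} is the counterpart for risks of the potential in \cite[Proposition 4.2]{GJK23}.

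Condition \eqref{eq:mod} also shows that $N<K$ never suffices, and that the ghost can be omitted exactly when $\operatorname{lcm}(1,\dots,K)$ divides $N$. With $N=K$ this happens only for $K=2$, the case observed in \cite[section 5.1]{GJK23}.

\subsection{Regression}
Let $\A=\Y=\R$ and $\ell(a,y)=|a-y|^q$ with $q\ge1$. Then $h=2$, so two marginals suffice although there is a continuum of labels. A related problem with scalar decisions, the robust newsvendor problem over all policies, is solved in \cite{ZYG24} by an extension argument. Below we write $z=(x,y)$ and $z'=(x',y')$.

\begin{corollary}\label{cor:regression}
Let the cost be induced by $c_\X$.
\begin{enumerate}
\item[(a)] If $q=1$ and $\bar c(x,x'):=\inf_{\tx}\{c_\X(x,\tx)+c_\X(x',\tx)\}$, then
\[
R^*_\mu=\frac12\sup_{\pi\in\Gamma(\mu,\mu)}\int\big(|y-y'|-\bar c(x,x')\big)_+\,d\pi(z,z').
\]
\item[(b)] Let $\X$ be a separable Banach space, and let $c_\X(x,\tx)$ be $0$ if $\|x-\tx\|\le\veps$ and $\infty$ otherwise. Then $R^*_\mu$ is the minimum of $\int u^q\,d\mu$ over all Borel $u:\Z\to[0,\infty]$ such that
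\[
u(z)+u(z')\ge|y-y'|\quad\text{whenever }\|x-x'\|\le2\veps.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The set $S_{\tx}$ is an intersection of compact intervals, so it is nonempty if and only if any two of them meet. By \textbf{Proposition} \ref{prop:select}, a Borel function $g\ge0$ lies in $\GG_2$ if and only if
\[
\big(g(z)+c_\X(x,\tx)\big)^{1/q}+\big(g(z')+c_\X(x',\tx)\big)^{1/q}\ge|y-y'|\quad\text{for all }z,z',\tx.
\]
Part (b) follows from \textbf{Theorem} \ref{thm:main} with $u=g^{1/q}$.

In (a), the constraint reads $g(z)+g(z')\ge(|y-y'|-\bar c(x,x'))_+$, and integrating it against $\pi$ gives $\ge$. For the converse apply \textbf{Proposition} \ref{prop:duality} on $\Omega=\Z^2\times\X$, with
\[
\nu_\omega=\tfrac12(\delta_z+\delta_{z'}),\qquad r(\omega)=\tfrac12\big(|y-y'|-c_\X(x,\tx)-c_\X(x',\tx)\big)_+ .
\]
Given a feasible $Q$, project it to $\Z^2$, symmetrize, and put the unused mass of $\mu$ on the diagonal. This produces $\pi\in\Gamma(\mu,\mu)$ whose value in (a) is at least $\int r\,dQ$.
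\end{proof}

For labels in $\{0,1\}$ and the cost in (b), part (a) is the binary formula of \cite{GM22}. For labels in $[K]$, it shows that ordinal classification with the loss $|a-y|$ is an ordinary transport problem for every $K$.

\subsection{Other adversarial models}
The next corollary treats an adversary who perturbs each point separately, and an adversary with a hard budget. For $\alpha\ge0$, let $c^\alpha$ be the cost equal to $\alpha c$ on $\{c<\infty\}$ and to $\infty$ elsewhere. Let $R^{*,\alpha}_\mu$ and $r^\alpha$ be the corresponding value and profit.

\begin{corollary}
Under \textbf{Assumption} \ref{ass:loss}, for every cost, every $\mu\in\PP(\Z)$ and every $\veps>0$,
\begin{gather}
R^*_\mu=\min_{f\in\F}\int\sup_{\tz:\,c(z,\tz)<\infty}\big\{\ell(f(\tx),\ty)-c(z,\tz)\big\}\,d\mu(z),\label{eq:pointwise}\\
\min_{f\in\F}\ \sup_{C(\mu,\tmu)\le\veps}R(f,\tmu)=\sup_{C(\mu,\tmu)\le\veps}\ \inf_{f\in\F}R(f,\tmu)=\min_{\alpha\ge0}\big\{\alpha\veps+R^{*,\alpha}_\mu\big\}.\label{eq:budget}
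\end{gather}
\end{corollary}

\begin{proof}
The integrand in \eqref{eq:pointwise} is nonnegative, and its strict superlevel sets are analytic. Its integral is at least $R(f,\tmu)-\int c\,d\pi$ for every $\pi\in\Gamma(\mu,\tmu)$ of finite cost, and hence at least $R^*_\mu$. For $f=f^*$ the integrand is at most $g^*$. This proves \eqref{eq:pointwise}.

Let $v(s):=\sup_{C(\mu,\tmu)\le s}\inf_fR(f,\tmu)$, and let $f_\alpha$ be an optimal predictor for $c^\alpha$. Then
\[
v(\veps)\le\inf_{f\in\F}\sup_{C(\mu,\tmu)\le\veps}R(f,\tmu)\le\sup_{C(\mu,\tmu)\le\veps}R(f_\alpha,\tmu)\le\alpha\veps+R^{*,\alpha}_\mu .
\]
It suffices to find $\alpha$ with $\alpha\veps+R^{*,\alpha}_\mu\le v(\veps)$, and we may assume $v(\veps)<\infty$. Since $C$ is convex in $\tmu$ and $\inf_fR(f,\tmu)$ is concave, $v$ is concave on $[0,\infty)$. It is also nonnegative and nondecreasing. So it is finite and has a supergradient $\alpha\ge0$ at $\veps$.

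Let $Q\in\PP(\Omega_\infty)$ have $\bary Q=\mu$. Let $Q_m$ be its restriction to $\{r^\alpha>0,\ b\le m\}$, and put $s:=\int b\,dQ_m$. By \textbf{Lemma} \ref{lem:attack},
\[
\int r^\alpha\,dQ_m=\int H(p_\omega)\,dQ_m-\alpha s\le v(s)-\alpha s\le v(\veps)-\alpha\veps .
\]
Let $m\to\infty$ and take the supremum over $Q$ to conclude.
\end{proof}

In particular, \eqref{eq:pointwise} gives a Borel optimal predictor for perturbations in open or closed balls of any positive radius, in any complete separable metric space.

\subsection{Toy example: a game without an optimal attack}\label{sec:toy}
Let $\X=\{u_1,u_2,x_1,x_2,\dots\}$. Set $d(u_i,x_n)=\frac12+\frac1{2n}$, and let all other pairs of distinct points be at distance $1$. This is a complete metric, and $\X$ is bounded but not compact. Take $K=2$, the $0$-$1$ loss, and $\mu=\frac12\delta_{(u_1,1)}+\frac12\delta_{(u_2,2)}$.

First let $c_\X=d^2$. For an attack $\tmu$ put $m(x):=\min_i\tmu(\{(x,i)\})$, so that $\sum_xm(x)\le\frac12$. Since $d(u_1,x)^2+d(u_2,x)^2>\frac12$ for all $x$,
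\[
\inf_fR(f,\tmu)-C(\mu,\tmu)\le\sum_xm(x)\big(1-d(u_1,x)^2-d(u_2,x)^2\big)<\frac14 .
\]
Sending both points to $x_n$ gives values that tend to $\frac14$. Thus $R^*_\mu=\frac14$ and no attack is optimal, although the cost is bounded and Lipschitz. Some hypothesis is therefore needed in \textbf{Theorem} \ref{thm:main} (iii).

Next let $c_\X$ be $0$ where $d\le\frac12$ and $\infty$ elsewhere. No point can move, so $R^*_\mu=0$. The bounded Lipschitz costs $j\,(d-\frac12)_+$ increase to $c_\X$ as $j\to\infty$. Each of them has value $\frac12$, as one sees by sending both points to $x_n$ with $n$ large. So without compactness the value is not continuous along increasing Lipschitz approximations of the cost.

\section{Conclusions and future directions}\label{sec:conclusions}

We have seen that the link between adversarial learning and multimarginal transport is governed by the loss. Its convexity decides whether the game always has a value, and its Helly number is the number of marginals. Its Bayes risk decides whether the weights can be taken equal. Regularity of the cost matters only for the existence of an optimal attack. We close with three questions that this paper does not answer.

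First, \textbf{Assumption} \ref{ass:attack} requires a compact label space. It would be useful to prove the existence of optimal attacks for least squares regression with unbounded labels, under moment conditions.

Second, \textbf{Corollary} \ref{cor:regression} reduces robust regression on $n$ data points to a convex program with $n$ variables and $O(n^2)$ constraints. One may ask whether limit theorems like those of \cite{KK26} hold for its value.

Finally, \textbf{Theorem} \ref{thm:main} (v) concerns all costs at once. For a fixed cost, a nonconvex loss may still satisfy the minimax identity, as happens for margin losses with two classes and perturbations in balls \cite{FN24}. We do not know a description of all such pairs of a cost and a loss.

\end{document}
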